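# Learning Fair Division from Agents Who Can Underperform

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online fair division with bandit feedback when an agent can show less utility than an item makes available, and keeps a fraction $\rho_i$ of what she conceals. We find a sharp threshold. The optimal Nash social welfare can be learned on all instances without a linear incentive to conceal if and only if no $\rho_i$ exceeds the agent's weight $B_i$. Up to this threshold, we give an algorithm with $\tilde O(\sqrt T)$ regret under which concealment gains at most $1+\tilde O(\rho_i\sqrt T)$. In particular, if concealed utility is lost, then with high probability no agent gains a single unit, even if she knows the future. No coalition can secure such a gain for all its members either. In the same case, two existing dual averaging algorithms can be manipulated for a linear gain.

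## 1 Introduction

A planner who divides items fairly needs to know what they are worth. Yamada et al. (2024) let the planner learn this from the utility realized after each allocation. Their algorithms, DA-EtC and DA-UCB, feed estimated values into dual averaging (DA; Gao et al., 2021) to maximize the Nash social welfare (NSW).

This model changes the agents' strategic options. An agent who is asked for her values can say anything, and NSW maximization is then manipulable. An agent whose outcomes are observed cannot invent a good outcome, but she can still produce a bad one. The three applications of Yamada et al. differ in what this costs her.

**Example 1** (Crowdsourcing). A worker who is paid for quality botches tasks she is good at, so that the planner counts them as a small part of her share. The forgone pay is lost.

**Example 2** (Food delivery). A restaurant diverts recommended customers away from the platform. The planner records no sale, and the restaurant keeps a fraction of those customers.

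**Example 3** (Humanitarian aid). A district understates the benefit of a delivery and keeps all of that benefit.

We ask whether a fair division can be learned without rewarding such behavior. The answer depends on the fraction $\rho_i$ of concealed utility that agent $i$ keeps.

First, if $\rho_i$ exceeds her weight $B_i$, every no-regret algorithm can be manipulated for a linear gain (Theorem 1). Second, DA-EtC and DA-UCB can be manipulated even when $\rho_i=0$ (Theorem 2). Third, we give an algorithm, Eisenberg–Gale Learn-then-Settle (EG-LtS), that handles all $\rho_i\le B_i$ without knowing them (Theorem 3). With $n$ agents and $m$ item types, it loses $\tilde O(\sqrt{nmT})$ rounds' worth of welfare. When $\rho_i=0$, it keeps the gain from concealment below one unit, although the statistical noise is of order $\sqrt T$.

We now review related work. Bandit algorithms for concave objectives (Agrawal and Devanur, 2014) and for fair division (Guo et al., 2022; Procaccia et al., 2024; Schiffer and Zhang, 2025) assume honest feedback. With freely reported values, an agent can double her utility under NSW maximization (Chen et al., 2012). Truthfulness can be restored by discarding a constant fraction of the goods (Cole et al., 2013) or by charging fees (Dobzinski et al., 2024).

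The distinction between destroying and withholding is due to Postlewaite (1979), who studied endowments. Our payoffs follow the cash diversion model of DeMarzo and Fishman (2007), where a manager's stake must be at least the fraction she keeps when diverting. The weight $B_i$ turns out to play the role of that stake.

The closest learning models have arms that withhold rewards (Braverman et al., 2019; Esmaeili et al., 2025). They concern the principal's revenue, and their learning guarantees use approximate equilibria. Kandasamy et al. (2020) learn strategic agents' demands for a single resource. Kandasamy et al. (2023) use payments to bound both regret and gain by $\tilde O(T^{2/3})$.

We borrow three ideas. Arguing monotonicity on a fixed table of rewards comes from Babaioff et al. (2015). Our comparison of markets adapts the price argument for resource monotonicity of the Nash rule (Segal-Halevi and Sziklai, 2019). Exploring through a regularized optimum follows Simchi-Levi and Xu (2022).

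## 2 Problem setup

There are $n\ge2$ agents with weights $B_i>0$ summing to one, and $m$ item types. In each of $T$ rounds, one item arrives, with its type drawn i.i.d. from a positive distribution $s$. The planner sees the type and then gives the item to an agent or discards it.

We write $e=(i,j)$ for an agent–type pair. The $t$-th item of type $j$ that agent $i$ receives has *available utility* $r_e(t)\in[0,1]$. The entries $r_e(1),\dots,r_e(T)$ are i.i.d. with unknown mean $v_e\in[l,1]$, and are independent of the other pairs and of the arrivals. The planner knows $T,B,s$ and $l>0$.

The recipient *reveals* some $y_e(t)\in[0,r_e(t)]$, which is the planner's only feedback. Let $U_i$ and $V_i$ be the total revealed and available utilities of the items agent $i$ receives. Her payoff is
$$\Pi_i=U_i+\rho_i(V_i-U_i),\qquad \rho_i\in[0,1].$$
In the *honest run*, $y=r$. Let $\mathcal X=\{x\ge0:\sum_i x_{ij}=s_j\ \forall j\}$ be the set of per-round allocations. Following Yamada et al., we evaluate the honest run by
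$$\mathrm{Regret}(T)=T\cdot\mathrm{ONSW}-\prod_iU_i^{B_i},\qquad \mathrm{ONSW}=\max_{x\in\mathcal X}\prod_i\Big(\sum_jv_{ij}x_{ij}\Big)^{B_i}.$$

A *deviation* of a nonempty coalition $S$ is a table $0\le y\le r$ that equals $r$ for all agents outside $S$. An agent's *gain* is her payoff under $y$ minus her payoff in the honest run, with the same $r$ and the same arrivals.

Against a deterministic algorithm, every strategy of $S$ produces the same run as some deviation: fill the unused entries with $r$. A bound on all deviations therefore covers adaptive strategies, and also strategies that know the future.

## 3 Eisenberg–Gale Program for Our Setting

We attach a market to each table, with the aim of paying every agent her utility in that market. Fix integers $L,K\ge1$ and let $\mu=2^{-K}/(nm)$.

For a table $y$, let $\hat v_{e,k}$ be the mean of the first $L4^k$ entries of $y_e$. Define the *index* $a=a(y)$ by $a_{e,0}=4$ and, for $1\le k\le K$,
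$$a_{e,k}=\mathrm{Proj}_{[a_{e,k-1}-7\cdot2^{-k},\ a_{e,k-1}-2^{-k}]}\big(\max(l,\hat v_{e,k})+4\cdot2^{-k}\big).$$
Induction on $k$ gives three properties.

- **(I1)** $a_{e,k}$ is nondecreasing in $y$ and depends only on the first $L4^k$ entries of $y_e$.
- **(I2)** $2^{-k}\le a_{e,k-1}-a_{e,k}\le7\cdot2^{-k}$ and $l+2^{-k}\le a_{e,k}\le4$. Hence two indices that agree at level $\kappa$ differ by at most $6\cdot2^{-\kappa}$ at later levels.
- **(I3)** If $|\hat v_{e,k}-v_e|\le2^{-k}$ for all $k$, the projection is inactive and $3\cdot2^{-k}\le a_{e,k}-v_e\le5\cdot2^{-k}$.

Call $\theta_k=\mu2^k$, $1\le k\le K$, the *breakpoints*, and let $\mathrm{lev}(t)$ be the number of breakpoints that are at most $t$. Define concave utilities
$$h_e(t)=\int_0^ta_{e,\mathrm{lev}(t')}\,dt',\qquad H_i(x)=\sum_jh_{ij}(x_{ij}).$$
Thus few samples determine the value of a small quantity. By (I2),
$$0\le h_e(t)-a_{e,K}\,t\le7K\mu.\tag{1}$$

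The program $\mathrm{EG}(a)$ maximizes $\sum_iB_i\log H_i(x)$ over $\mathcal X$. Its optimal utility vector $u(a)$ is unique, because the logarithm is strictly concave.

## 4 Proposed Method

EG-LtS first determines $u(a(y))$ exactly, although it sees only part of $y$. It then gives each agent the corresponding total utility and stops serving her.

To *run* an allocation $z\in\mathcal X$ for a block of rounds, offer each item of type $j$ to an agent minimizing $(o_{ij}+1)/z_{ij}$. Here $o_{ij}$ counts the earlier offers in the block. All programs are solved exactly, and all ties are broken by fixed rules.

Let $A_1,\dots,A_4$ be large integers that depend only on $l$. Let $L=\lceil3\log T\rceil$ and $\Gamma=L^2\sqrt{nmT}$, and let $K$ be the largest integer with $A_1A_2L^2nm4^K\le T$. Set
$$k_0=\lceil\log_2(A_3n^5m)\rceil,\qquad R=\lceil\log_2(1/\mu)\rceil,\qquad \tau_b=A_1L\,2^{\min(b,K)}/\mu.$$
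The phases have lengths
$$T_0=\Big\lceil\frac{4nmL4^{k_0}}{s_{\min}^2}\Big\rceil,\quad T_1=\sum_{b=k_0}^{R-1}\tau_b,\quad T_3=\lceil A_4\Gamma\rceil,\quad T_2=T-T_0-T_1-T_3.$$
Write $\bar T=T_1+T_2$.

**Algorithm 1: EG-LtS**

1. *Warm-up.* Run $z_{ij}=s_j/n$ for $T_0$ rounds.
2. *Learning.* For $b=k_0,\dots,R$, let $y^b$ be the table of entries seen so far, padded with zeros. Let $a^b=a(y^b)$, and let $x^b$ solve $\mathrm{EG}(a^b)$. If $b<R$, run $x^b$ for $\tau_b$ rounds (batch $b$).
3. *Entitlements.* Set $E_i=\bar T\,u_i(a^R)$. From now on, discard any item offered to an agent whose revealed total has reached $E_i$.
4. *Settlement.* Let $X=\sum_{b<R}\tau_bx^b$ and $w_e=a^R_{e,K}$. For $T_2$ rounds, run an allocation $z\in\mathcal X$ that minimizes
$$\sum_i\Big(E_i-\sum_jw_{ij}(X_{ij}+T_2z_{ij})\Big)_+ .\tag{2}$$
5. *Make-up.* Give each of the last $T_3$ items to an agent whose revealed total is below her entitlement. Discard the item if there is none.

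## 5 Analysis

We first give the negative results and then analyze EG-LtS. Full proofs are in the appendices.

### 5.1 Manipulation lower bounds

In this subsection, $n$ and $B$ are fixed and $l\le1/4$.

**Theorem 1** (Impossibility above the threshold). *Suppose that $\rho_i>B_i$ and $s=(B_i,1-B_i)$. For every algorithm with $o(T)$ expected regret on each instance, there is an instance on which agent $i$ can gain $B_i(\rho_i-B_i)T/2-o(T)$ in expectation.*

*Proof sketch.* In the instance we use, the optimum divides total utility in proportion to the weights. Concealing one unit then costs agent $i$ only $B_i$, while she keeps $\rho_i$. ∎

Recall how DA works. In round $t$, agent $i$ bids her estimated value times $B_i(t-1)/W_i$, where $W_i$ is the total estimated value of the items she has won. The highest bid wins. The multiplier is projected onto $[B_i/(h(1+\delta_0)),(1+\delta_0)/l]$, for constants $h\ge1$ and $\delta_0>0$.

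DA-EtC freezes its estimates after $\Theta(T^{2/3})$ rounds of uniform exploration. DA-UCB uses $\min(1,\hat v+\sqrt{\log t/(2N)})$, where $\hat v$ is the mean of the pair's $N$ observations.

**Theorem 2** (Manipulation of DA-EtC and DA-UCB). *Let $\rho_i=0$. Under DA-EtC, there is an instance on which agent $i$ can gain $B_i(1-B_i)T/2-o(T)$ in expectation. Under DA-UCB, she can gain $\Omega(T)$ even with one item type and two identical agents.*

*Proof sketch.* DA charges an agent for estimated utility. After she underperforms early on, the estimate stays too low, and she is undercharged for much longer than she underperformed. ∎

### 5.2 Monotonicity and exact evaluation

From here on, and in Appendices C and D, hidden constants depend only on $l$. We assume $T\ge T^*$, where $T^*$ is polynomial in $n,m,1/s_{\min}$ and $1/B_{\min}$ (Appendix D.1).

**Lemma 1** (Monotonicity). *Let $a'\le a$ be indices that agree for all agents outside a nonempty set $S$. Then $\lambda=\min_iu_i(a')/u_i(a)$ is at most one and is attained by a member of $S$.*

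Define two events.

- $\mathcal G_1$: $\big|\sum_{t\le N}r_e(t)-Nv_e\big|\le\sqrt{LN}$ for every $e$ and every $N\le T$.
- $\mathcal G_2$: in the warm-up, in each batch, and in the settlement, the type counts $n_j$ satisfy $\sum_j|n_j-\tau s_j|\le2\sqrt{mL\tau}$, where $\tau$ is the length of the block.

Neither event depends on what the agents do.

**Lemma 2** (Exact evaluation). *On $\mathcal G_2$, the run on any table $y$ has $u(a^R)=u(a(y))$.*

**Lemma 3** (Settlement). *On $\mathcal G_2$, the minimum of (2) is $O(\Gamma)$ for every table $y$.*

Exactness matters because an agent who conceals also changes which samples are collected from everyone else. By Lemma 2, this has no effect on her entitlement.

### 5.3 Regret and incentive bounds of EG-LtS

**Theorem 3** (Upper bounds for EG-LtS). *There is a constant $C=C(l)$ such that, for $T\ge T^*$, both statements below hold with probability at least $1-1/T$.*

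1. *The honest run has $\mathrm{Regret}(T)\le C\,\Gamma\cdot\mathrm{ONSW}$, where $\Gamma=O(\sqrt{nmT}\log^2T)$.*
2. *For every coalition $S$ whose members satisfy $\rho_i\le B_i$, and every deviation of $S$, some $i\in S$ gains less than $1+C\rho_i\Gamma$.*

*Proof sketch.* Lemma 3 shows that the honest run delivers every entitlement, and (I3) shows that the entitlements are optimistic. Under a deviation, Lemmas 1 and 2 give a member whose entitlement shrinks by the smallest factor $\lambda$. Everyone else is still offered about $\lambda$ times her original entitlement or more. What remains for this member to conceal is at most $1/B_i$ times her own loss, up to $O(\Gamma)$. ∎

### 5.4 Discussion on the guarantees

For $\rho_i=0$, a single agent's expected gain is at most $2$, whatever the horizon. If available and revealed utilities are also binary, her gain is an integer. On the event of Theorem 3 she then gains nothing at all.

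With equal weights, the threshold is $1/n$. Since $\mathrm{ONSW}\le1/n$, the regret is $\tilde O(\sqrt{mT/n})$. Yamada et al. obtain $\tilde O(n^4m^2\sqrt T)$ for a variant of DA-UCB without incentive constraints. Their Theorem 1, read for fixed $n$ and $m$, shows that the rate $\sqrt T$ cannot be improved.

EG-LtS needs more than DA does. It knows $s$, it may discard items, and the polynomial $T^*$ has a high degree that we have not optimized. The coalition guarantee holds outcome by outcome and assumes that outsiders are honest. It does not cover side payments or lotteries among members.

## 6 Conclusion

When utilities can be concealed but not fabricated, an agent's weight is exactly the largest fraction of concealed utility she can keep without making no-regret learning manipulable. Up to this threshold, incentives are compatible with $\tilde O(\sqrt T)$ regret. It remains open whether the term $\rho_i\Gamma$ can be removed, and whether a bounded gain is possible without discarding.

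## A Notation table

| Symbol | Definition |
|---|---|
| $r,\ y$ | tables of available and revealed utilities |
| $V_i,\ U_i,\ E_i$ | available total, revealed total, and entitlement |
| $a,\ h_e,\ H_i$ | index and the utilities it defines |
| $h_e^-,\ h_e^+$ | left and right slopes of $h_e$ |
| $\theta_k,\ \mathrm{lev}$ | breakpoints and level of a quantity |
| $\beta_i,\ p_j,\ D_e$ | multipliers, prices, and losses (Lemma 5) |

## B Proofs on the lower bounds

Fix an agent $i$ and let $s=(B_i,1-B_i)$. For $\alpha\in\{1/2,1\}$, the model $\mathcal M(\alpha)$ has deterministic utilities. Everyone values type 2 at $1$. Agent $i$ values type 1 at $\alpha$, and the others value it at $1/4$. Let $\omega_\alpha=\alpha B_i+1-B_i$.

**Lemma 4.** *If an allocation of the $T$ items has expected regret $o(T)$ in $\mathcal M(\alpha)$, then $\mathbb E U_i=B_i\omega_\alpha T+o(T)$, and agent $i$ receives $B_iT-o(T)$ items of type 1 in expectation.*

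*Proof.* Let $\pi=\prod_gB_g^{B_g}$ and $\phi(U)=\pi\sum_gU_g-\prod_gU_g^{B_g}$. By the weighted AM–GM inequality, $\phi\ge0$, with equality exactly when $U$ is proportional to $B$.

The largest total utility per round is $\omega_\alpha$. Since $\omega_\alpha\ge\alpha$, we can give type 1 to agent $i$ and split type 2 so that each agent $g$ gets $B_g\omega_\alpha$. Hence $\mathrm{ONSW}=\pi\omega_\alpha$ and
$$\mathrm{Regret}(T)=\pi\Big(\omega_\alpha T-\sum_gU_g\Big)+\phi(U).$$
Both terms have nonnegative expectation, so both expectations are $o(T)$.

Every type-1 item not given to agent $i$ lowers the total utility by at least $1/4$. This proves the second claim. Since $\phi$ is continuous and homogeneous and $U/T\in[0,1]^n$, we also get $\mathbb E|U_i-B_i\sum_gU_g|=o(T)$. This proves the first claim. ∎

### B.1 Proof of Theorem 1

In $\mathcal M(1)$, honesty earns $B_iT+o(T)$ by Lemma 4. If agent $i$ reveals $1/2$ on every item of type 1, the planner observes the honest run of $\mathcal M(1/2)$. Her expected payoff is then
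$$B_i(1-B_i/2)T+\rho_iB_iT/2+o(T).$$
Subtracting gives the claim. ∎

### B.2 Proof of Theorem 2

**DA-EtC.** We use Lemma 1 of Yamada et al. (2024). It states that after $t$ rounds of DA on a fixed matrix with entries in $[l,h]$, the mean utilities have mean squared distance $O(\log t/t)$ from the NSW-optimal utilities of that matrix.

In $\mathcal M(1)$, honesty therefore earns $B_iT+o(T)$. Now let agent $i$ reveal $1/2$ on type 1 during exploration and be honest afterwards. With probability $1-o(1)$, the frozen matrix is that of $\mathcal M(1/2)$. The allocation thus has regret $o(T)$ when evaluated in $\mathcal M(1/2)$. By Lemma 4, her actual expected utility is $B_i(1-B_i/2)T+B_iT/2+o(T)$.

**DA-UCB.** Let $m=1$ and $B=(1/2,1/2)$, and let every available utility be $1$. The lower projection is never active, and the upper one is at a value above $4$. In the honest run, an agent with fewer items always wins, so each agent gets $T/2\pm1$.

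Let $\xi=1/400$ and $N_0=\lfloor\xi T\rfloor$. Agent 1 reveals $1/2$ on her first $N_0$ items and $1$ afterwards. Her mean after $k$ items is $\hat v_k=\max(1/2,\,1-N_0/(2k))$.

Suppose that $T$ is large and agent 2 ends with $N_2>(1/2-\xi)T$ items. Consider the round $t$ of her last win, when agent 1 holds $q\le T-N_2$ items. The winning bid is at most $(t-1)/(2(N_2-1))<2$. Agent 1's estimate is at least $1/2$, so her multiplier is below $4$ and is not projected. Comparing the bids gives $N_2-1\le W_1/\hat v_q$.

We have $W_1\le\sum_{k\le q}\hat v_k+O(\sqrt{T\log T})$, and $1/2\le\hat v_k\le\hat v_q\le1$ for $k\le q$. Therefore
$$N_2\le q-\sum_{k\le q}(\hat v_q-\hat v_k)+o(T).$$
In particular, $q\ge T/4\ge100N_0$. The sum then equals $\frac{N_0}2\sum_{k=N_0+1}^q\frac1k\ge2.3\,\xi T-O(1)$. This gives $2N_2\le T-2.3\,\xi T+o(T)$, a contradiction.

So agent 1 receives at least $(1/2+\xi)T$ items and earns at least $(1/2+\xi/2)T$. ∎

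## C Proofs on the Eisenberg–Gale program

### C.1 Prices

**Lemma 5.** *Let $x$ solve $\mathrm{EG}(a)$, with utilities $u$. Set $\beta_i=B_i/u_i$ and $p_j=\max_i\beta_ih_{ij}^+(x_{ij})$.*

1. *If $x_{ij}>0$, then $p_j\le\beta_ih^-_{ij}(x_{ij})$. All $\beta_i$ and $p_j$ are $\Theta(1)$.*
2. *The function $D_e(t)=p_j(t-x_e)-\beta_i(h_e(t)-h_e(x_e))$ is nonnegative for $t\ge0$, and*
$$\sum_i\beta_iH_i(z)=1-\sum_eD_e(z_e)\qquad\text{for all }z\in\mathcal X.\tag{3}$$
3. *If a nonempty set $G$ of agents holds at least as much of every type in $x$ as in $z\in\mathcal X$, then $u_g\ge H_g(z)$ for some $g\in G$.*

*Proof.* If the inequality in part 1 failed, moving a little of type $j$ from agent $i$ to the agent attaining $p_j$ would increase the objective. Every agent holds something, so $4\beta_i\ge l\beta_g$ for all $i,g$. Also, $\sum_iB_i/\beta_i=\sum_iu_i\in[l,4]$. Hence $\beta_i=\Theta(1)$, and so $p_j=\Theta(1)$.

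Concavity and the slope inequalities give $D_e\ge0$. Summing over $e$ gives (3), because the price terms cancel.

If part 3 failed, redistributing within $G$ would improve all its members and affect nobody else. ∎

### C.2 Proof of Lemma 1

We first compare any two indices $a'\le a$. Let $x',x$ be solutions, let primes denote the objects of $\mathrm{EG}(a')$, and put $\lambda_i=u_i'/u_i=\beta_i/\beta_i'$. Since $u_i'\le H_i(x')$, Eq. (3) gives
$$\sum_iB_i\lambda_i\le1.\tag{4}$$

Let $J_e$ be the sum of $2^{-k}$ over the breakpoints $\theta_k$ strictly between $x_e$ and $x_e'$. If $x_e'>x_e$, then Lemma 5 and (I2) give
$$p_j'\le\beta_i'\big(h_e'^{+}(x_e)-J_e\big)\le p_j/\lambda_i-\beta_i'J_e.\tag{5}$$
If $x_e'<x_e$ and $a_{e,k}\le\gamma a'_{e,k}$ for all $k\le\mathrm{lev}(x_e)$, they give
$$p_j'\ge\beta_i'\big(h_e'^{-}(x_e)+J_e\big)\ge p_j/(\gamma\lambda_i)+\beta_i'J_e.\tag{6}$$

Now assume the hypothesis of Lemma 1. By (4), $\lambda\le1$. Suppose that the set $G$ of minimizers is disjoint from $S$. Then not every agent is a minimizer, so (4) gives $\lambda<1$.

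If $G$ held less of some type in $x'$ than in $x$, some $g\in G$ would hold less of it and some $i\notin G$ would hold more. Then (5), together with (6) for $\gamma=1$, would give $\lambda_i\le\lambda_g$, which is false.

Thus part 3 of Lemma 5 applies to $\mathrm{EG}(a')$. It gives $u_g'\ge H_g'(x)=u_g$ for some $g\in G$, contradicting $\lambda<1$. ∎

### C.3 An additional lemma

**Lemma 6** (Proximity). *Let $a'\le a$ and $0\le\eta\le1/n$. Suppose that $a_{e,k}-a'_{e,k}\le6\eta$ whenever $k\le\mathrm{lev}(x_e)$. Then $|\lambda_i-1|\le c\,n\eta$ and $J_e\le c\,n\eta$ for all $i$ and $e$, where $c=c(l)\ge1$.*

*Proof.* Put $\gamma=1+6\eta/l$. Then (6) applies whenever $x'_e<x_e$, and $H_i'(x)\ge u_i/\gamma$.

Suppose that the agents split into nonempty sets $G$ and $G^c$ with $\lambda_i>\gamma\lambda_g$ for all $g\in G$ and $i\in G^c$. By (5) and (6), $G$ holds at least as much of every type in $x'$ as in $x$. Part 3 of Lemma 5, applied to $G$ in $\mathrm{EG}(a')$, gives some $\lambda_g\ge1/\gamma$. Applied to $G^c$ in $\mathrm{EG}(a)$, it gives some $\lambda_i\le1$. This is a contradiction.

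Hence consecutive values in the sorted list of ratios differ by a factor of at most $\gamma$. The smallest is at most $1$ by (4). The largest is at least $1/\gamma$ by optimality of $x'$. So $\gamma^{-n}\le\lambda_i\le\gamma^n$, which gives the first bound.

If $x'_e\ne x_e$, some pair of the same type changes in the opposite direction. Combining (5) and (6) for these two pairs gives $\beta_i'J_e\le p_j(\gamma^n-\gamma^{-n-1})=O(n\eta)$. ∎

## D Proofs on EG-LtS

### D.1 Constants, events, and rounding

We choose $A_1,\dots,A_4$ in this order. Whenever one of them is taken large, the hidden constants in that step depend neither on it nor on later ones.

We take $T^*$ so that, for all $T\ge T^*$, we have $k_0\le K$ and $T_0\le\min(\Gamma,\tau_{k_0})$, and $A_4\Gamma$ is at most a small enough multiple of $B_{\min}T$. A polynomial $T^*$ suffices. Then $K<R\le L$, $T_1\le T/A_2\le T/4$, $T_2\ge T/2$, and
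$$K2^{-K}T+\sum_b\tau_b2^{-b}=O(\Gamma).\tag{7}$$

By Hoeffding's inequality, $\mathcal G_1$ fails with probability at most $2nmTe^{-2L}$. Applying the same inequality to each subset of types, a given block violates $\mathcal G_2$ with probability at most $2^me^{-2mL}\le e^{-L}$. So $\mathcal G_1\cap\mathcal G_2$ has probability at least $1-1/T$.

At the end of a block that runs $z$, we have $o_{ij}>n_jz_{ij}/s_j-1$. Otherwise $(o_{ij}+1)/z_{ij}\le n_j/s_j$. Considering each agent's last offer would then give $o_{gj}\le n_jz_{gj}/s_j$ for all $g$, so the offers would number fewer than $n_j$.

Every block has length $\tau\ge T_0$, so $n_j\ge\tau s_j/2$ on $\mathcal G_2$. On that event,
$$o_e>\tau z_e/2-1,\qquad\|o-\tau z\|_1\le2nm+2\sqrt{mL\tau}.\tag{8}$$
In particular, the warm-up reveals at least $L4^{k_0}$ entries for every pair.

### D.2 Proof of Theorem 3

Assume $\mathcal G_1\cap\mathcal G_2$. Then (I3) applies to $r$.

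**Every run.** Consider the run on any $y\le r$. Let $Q_e$ count the offers made in the batches and the settlement. By (8),
$$\|Q-X-T_2z\|_1=O(\Gamma).\tag{9}$$
By (I1) and (I3), $w_e\le v_e+5\cdot2^{-K}$. Lemma 3 therefore gives
$$\sum_i\Big(E_i-\sum_jv_{ij}Q_{ij}\Big)_+=O(\Gamma).\tag{10}$$

Lemma 5 gives $\sum_jx^b_{ij}\le u_i(a^b)/l=O(B_i)$ and $E_i=\Omega(B_iT)$. So agent $i$ receives $O(B_iT/A_2+\Gamma)$ items before the settlement. This is less than $E_i$ for large $A_2$. Afterwards she is served only while below her entitlement. Hence
$$U_i<E_i+1.\tag{11}$$

**The honest run.** An agent who is below her entitlement after the settlement has received all her offers. By $\mathcal G_1$ and the Cauchy–Schwarz inequality, the sampling errors of all pairs total at most $\sqrt{LnmT}$ at any time. So (10) shows that the agents' total deficit after the settlement is $O(\Gamma)$.

If a deficit remained at the end, all $T_3$ make-up items would have been handed out. Their total utility would be at least $lT_3-2\sqrt{LnmT}$ and at most $O(\Gamma)+n$. This is impossible for large $A_4$. Thus, by Lemma 2,
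$$U_i\ge E_i=\bar T\,u_i(a(r))\qquad\text{for all }i.\tag{12}$$

By (I3), the utilities of $\mathrm{EG}(a(r))$ satisfy $h_e(t)\ge v_et$. Hence $\prod_iU_i^{B_i}\ge\bar T\cdot\mathrm{ONSW}$. Since $T-\bar T=O(\Gamma)$, part 1 follows.

**A deviation.** Let primes denote the run on a deviation $y$ of $S$, and let $\beta$ be the multipliers of $\mathrm{EG}(a(r))$. By (I1) and Lemmas 1 and 2, there are $i\in S$ and $\lambda\le1$ with
$$E_i'=\lambda E_i,\qquad E_g'\ge\lambda E_g\quad\text{for all }g.$$

Apply (3) to $(X'+T_2z')/\bar T\in\mathcal X$. Together with $h_e(t)\ge v_et$ and (9), this gives
$$\sum_g\beta_g\sum_jv_{gj}Q'_{gj}\le\bar T+O(\Gamma).$$
Since $\beta_gE_g=B_g\bar T$, Eq. (10) shows that the agents $g\ne i$ contribute at least $\lambda(1-B_i)\bar T-O(\Gamma)$ to the left side. The warm-up, the make-up, and the sampling error add $O(\Gamma)$ to agent $i$'s available utility. Therefore
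$$V_i'\le\Big(\lambda+\frac{1-\lambda}{B_i}\Big)E_i+O(\Gamma).$$

Combining this with (11) gives
$$\Pi_i'=(1-\rho_i)U_i'+\rho_iV_i'<\Big(\lambda+(1-\lambda)\frac{\rho_i}{B_i}\Big)E_i+1+C\rho_i\Gamma.$$
Because $\rho_i\le B_i$, the first term is at most $E_i$. By (12), this is at most her honest payoff. ∎

### D.3 Proof of Lemma 2

We prove a stronger statement.

**Lemma 7.** *Assume $\mathcal G_2$ and consider the run on any table $y$. Let $x$ be any solution of $\mathrm{EG}(a(y))$, with $u,\beta,p,D$ as in Lemma 5. Write $u^b=u(a^b)$ and $q=\min(b,K)$. For $k_0\le b\le R$:*

1. *$|u_i^b/u_i-1|\le cn^22^{-q}$ for all $i$.*
2. *Every breakpoint $\theta_k$ strictly between $x_e^b$ and $x_e$ has $2^{-k}\le cn^22^{-q}$.*
3. *$\sum_eD_e(x_e^b)=O(2^{-b})$.*

*Moreover, $u^R=u$.*

*Proof.* Let $a=a(y)$. Let $\kappa_e^b$ be the largest $k\le K$ such that $L4^k$ entries of $y_e$ have been seen when $y^b$ is formed. By (I1) and (I2), $a_e^b$ equals $a_e$ up to level $\kappa_e^b$. At later levels it lies below $a_e$ by at most $6\cdot2^{-\kappa_e^b}$.

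Call $e$ *open* at step $b$ if $\kappa_e^b<\mathrm{lev}(x_e)$. Define
$$\eta_b=\max_{e\text{ open}}2^{-\kappa_e^b},\qquad\Psi_b=\sum_{e\text{ open}}x_e2^{-\kappa_e^b},$$
both being zero if no pair is open. Lemma 6 applies to $a^b\le a$ with $\eta=\eta_b\le2^{-k_0}$.

Add (3) for $\mathrm{EG}(a^b)$ at $x$ to (3) for $\mathrm{EG}(a)$ at $x^b$. We have $H_i(x^b)\ge u_i^b$, and the nonnegative differences $u_i-H_i^b(x)$ total at most $6\Psi_b$. Hence
$$\sum_eD_e^b(x_e)+\sum_eD_e(x_e^b)\le2-\sum_iB_i\Big(\frac{u_i}{u_i^b}+\frac{u_i^b}{u_i}\Big)+O(\Psi_b)\le O(\Psi_b).\tag{13}$$
Parts 1–3 thus follow from
$$\eta_b\le n2^{-q},\qquad\Psi_b\le2^{-b}.\tag{14}$$

We prove (14) by induction. The warm-up gives it for $b=k_0$. For the step, take a pair $e$ that is still open at step $b+1$. Put $k=\mathrm{lev}(x_e^b)$ and $\kappa=\kappa_e^{b+1}$.

We claim that $2^{-k}\le2cn\eta_b$. This is clear if $k\ge\kappa_e^b$. Otherwise $k+2\le\mathrm{lev}(x_e)$, so $\theta_{k+1}$ lies strictly between $x_e^b$ and $x_e$, and Lemma 6 gives the claim.

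For large $A_3$, the claim implies $k\ge1$, and so $x_e^b\ge\mu2^k$. By (8), batch $b$ reveals at least $A_1L2^{q+k}/4$ entries of $y_e$. Since $\kappa<K$, this number is less than $L4^{\kappa+1}$. With $\delta=4/\sqrt{A_1}\le1$, we obtain
$$2^{-\kappa}<\delta\,2^{-(q+k)/2}.\tag{15}$$
Thus $\eta_{b+1}\le\delta\sqrt{2cn\eta_b2^{-q}}\le n2^{-q-1}$ for large $A_1$.

To bound $\Psi_{b+1}$, consider two cases.

- If $k>q$, then $q=b$, and (15) gives $x_e2^{-\kappa}\le\delta x_e2^{-b}$.
- If $k\le q$, then (15) gives $2^{-\kappa}<\delta2^{-k}$. So $\mathrm{lev}(x_e)>\kappa\ge k+1$, and $x_e\ge2\theta_{k+1}$. The slope of $h^b_e$ drops by at least $2^{-k-1}$ at $\theta_{k+1}$, so $D_e^b(x_e)\ge\beta_i^b2^{-k-2}x_e$. Hence $x_e2^{-\kappa}\le O(\delta)\,D_e^b(x_e)$.

Summing, and using (13) and $\sum_ex_e=1$, gives
$$\Psi_{b+1}\le\delta2^{-b}+O(\delta)\Psi_b\le2^{-b-1}$$
for large $A_1$. This proves (14).

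Finally, an open pair has $x_e\ge\theta_{\kappa_e^b+1}$, so it contributes at least $2\mu$ to $\Psi_b$. Since $\Psi_R\le2^{-R}\le\mu$, no pair is open at step $R$. Lemma 6 with $\eta=0$ gives $u^R=u$. ∎

### D.4 Proof of Lemma 3

The table $y^R$ produces the same batches as $y$. We may therefore apply Lemma 7 to $y^R$, with $a=a^R$ and $x=x^R$. The plan is to undo the net transfers between agents that the batches caused.

**Reduced costs.** Define the spending $\sigma_i(z)=\sum_jp_jz_{ij}$ and the reduced cost $d_e=p_j-\beta_iw_e\ge0$. Concavity and Lemma 5 give $p_jx_e\le\beta_ih_e(x_e)$. So, by (1),
$$d_et=D_e(t)+\big(p_jx_e-\beta_ih_e(x_e)\big)+\beta_i\big(h_e(t)-w_et\big)\le D_e(t)+O(K\mu).$$
With Lemma 7, this yields
$$\langle d,x\rangle=O(K2^{-K}),\qquad\langle d,x^b\rangle=O(K2^{-K}+2^{-b}).$$

Eq. (1) also gives $\beta_iu_i\le\sigma_i(x)+O(Km\mu)$. For any $f\ge0$ we have $\beta_i\sum_jw_{ij}f_{ij}=\sigma_i(f)-\sum_jd_{ij}f_{ij}$. Hence, whenever $\sigma(f)=\sigma(x)$,
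$$\sum_i\Big(u_i-\sum_jw_{ij}f_{ij}\Big)_+=O\big(K2^{-K}+\langle d,f\rangle\big).\tag{16}$$

**Net transfers.** View $p_j(x^b_{ij}-x_{ij})$ as a signed flow from type $j$ to agent $i$. This flow is conserved at every type. By Lemma 7, the net inflow at agent $i$ is
$$\sigma_i(x^b)-\sigma_i(x)=\beta_i\big(H_i(x^b)-u_i\big)+\sum_jD_{ij}(x^b_{ij})\ge-B_i\,cn^22^{-q}.$$
So the flow decomposes into directed cycles and directed paths between agents, and the paths carry at most $cn^22^{-q}$ in total.

Write the path part as $p_jP^b_{ij}$. Then $\sum_iP_{ij}^b=0$ and $|P_e^b|=O(n^22^{-q})$. The allocation $f^b=x^b-P^b$ lies entrywise between $x$ and $x^b$, and $\sigma(f^b)=\sigma(x)$.

Set $Z=T_2x-\sum_b\tau_bP^b$, so that $X+Z=T_2x+\sum_b\tau_bf^b$. Applying (16) to $x$ and to each $f^b\le x+x^b$, and then using (7), gives
$$\sum_i\Big(E_i-\sum_jw_{ij}(X_{ij}+Z_{ij})\Big)_+=O(\Gamma).\tag{17}$$

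**Feasibility.** The columns of $Z$ sum to $T_2s_j$, so it remains to bound its negative entries. Fix $e$, put $k=\mathrm{lev}(x_e)$, and take a batch with $P_e^b>0$. Then $x_e^b>x_e$.

If $k<K$ and $x_e^b\le\theta_{k+1}$, then $P_e^b\le\theta_{k+1}-x_e\le x_e+2\mu$.

Otherwise, either $k=K$ or $\theta_{k+1}$ lies strictly between $x_e$ and $x_e^b$. In both cases $2^{-k}\le2cn^22^{-q}<1$, using Lemma 7 in the second. So $x_e\ge\mu2^q/(2cn^2)$. Since $A_1L/\mu^2\le nmT/L$ and $q\ge k_0$,
$$\tau_bP_e^b=O\Big(\frac{A_1Ln^2}{\mu}\Big)=O\Big(x_e\,\frac{A_1Ln^42^{-k_0}}{\mu^2}\Big)=O\Big(\frac{x_eT}{A_3L}\Big).$$
There are at most $L$ batches, so these terms total at most $x_eT/4$ for large $A_3$.

Altogether,
$$Z_e\ge(T_2-T_1-T/4)\,x_e-2\mu T\ge-2\mu T.$$
Raise the negative entries of $Z$ to zero, and lower positive entries in the same column by the same total. The result is $T_2z$ for some $z\in\mathcal X$, with $\|T_2z-Z\|_1\le4nm\mu T=O(\Gamma)$. By (17), this $z$ makes (2) at most $O(\Gamma)$. ∎
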